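\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,bbm}
\usepackage[left=3cm,right=3cm,bottom=4cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vt}{\bm{t}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vX}{\bm{X}}
\newcommand{\vZ}{\bm{Z}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\tell}{\widetilde{\ell}}
\newcommand{\hell}{\widehat{\ell}}
\newcommand{\one}[1]{\mathbbm{1}\left[#1\right]}
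\DeclareMathOperator{\sgn}{sgn}

\title{Certified $\ell_0$ Robustness from Polynomial-Time Adversarial Training\\
for Polynomial Classifiers of Every Fixed Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization bounds for adversarial training assume a perfect adversary, which
finds a successful perturbation whenever one exists. For sparse ($\ell_0$-bounded)
attacks, implementing such an adversary is NP-hard already for quadratic
classifiers, however much extra budget it is given. We show that polynomial
classifiers can be trained without one. For every fixed degree $q$, we construct a
polynomial-time attack that changes $K=\widetilde O(k^{2^{q-1}})$ coordinates and
whose failure is a certificate: wherever it fails, an efficiently computable version
of the classifier withstands \emph{every} attack on $k$ coordinates. The dimension
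enters $K$ only through logarithms. Consequently, on any distribution over a finite
alphabet that some degree-$q$ classifier labels robustly at budget $K$, a classifier
that is robust at budget $k$ can be learned in polynomial time. The attack is
designed to be stable rather than strong, in that its outcome barely depends on any
one input coordinate. For degree two, a zero-sum game that extends the truncated
inner product lowers the budget required for learning to $6k$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Small, carefully chosen changes to an input can alter the prediction of a learned
model \cite{szegedy}. The standard remedy is adversarial training \cite{madry},
which fits the model to attacked examples. Its theory and its practice rest on
different adversaries. The theory uses the worst perturbation in a ball, whereas
practice uses whichever perturbation an efficient algorithm finds. The difference
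matters: many defenses that resisted one attack were broken by the next
\cite{athalye}, and under cryptographic assumptions there are classifiers that resist
all efficient attacks and still have adversarial examples \cite{garg}.

This paper concerns $\ell_0$-bounded attacks, in which $k$ of the $d$ input
coordinates are replaced by arbitrary values. Delgosha, Hassani, and Pedarsani
\cite{dhp21} proposed truncating the largest terms of an inner product as a defense,
and truncation was later combined with adversarial training of nonlinear models
\cite{beliaev}. Our starting point is \cite{dhp24}, which proves a
distribution-independent generalization bound for adversarial training of truncated
linear classifiers. That work assumes a perfect adversary during training. For its
class the assumption is harmless, because the worst perturbation is found by sorting.
Once features interact, the assumption becomes the main obstacle. Exhaustive search
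takes time about $d^k$, and it is NP-hard to distinguish a quadratic classifier that
can be fooled with $k$ changes from one that cannot be fooled at all
(Appendix~\ref{app:hard}).

Existing results do not remove this obstacle. VC classes are now known to be robustly
learnable with a number of samples linear in the VC dimension
\cite{montasser26,hanneke26}, but these results give no polynomial-time algorithm for
the classes considered here. The closest algorithmic work is that of Awasthi, Dutta,
and Vijayaraghavan \cite{adv}, who learn quadratic classifiers under $\ell_\infty$
attacks and lose a factor $O(\sqrt{\log d})$ in the radius, and that of Montasser et
al.\ \cite{mgds} on halfspaces. Both rely on an efficient attack that succeeds
whenever the true adversary does, possibly with a larger budget. The hardness just
mentioned rules this out in our setting. Other efficient learners treat Euclidean
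perturbations and need Gaussian or log-concave data \cite{lv,lmv}. Randomized
smoothing \cite{lecuyer,lee,levine} certifies arbitrary classifiers, but its noise is
much larger than the attack it certifies. For instance, randomized ablation
\cite{levine} discards all but $O(d/k)$ coordinates.

We show that for polynomial classifiers the training attack does not have to be
nearly optimal. It is enough that it behaves almost identically on nearby inputs, and
such an attack exists in every fixed degree.

\vspace{2mm}
\noindent\textbf{Summary of Contributions.}
\begin{itemize}
\item We construct a polynomial-time \emph{stable attack} on polynomials of any fixed
degree over a finite alphabet (Theorem~\ref{thm:attack}). Its budget is polynomial in
$k$ and polylogarithmic in the dimension. We assume nothing about the coefficients or
the margin.
\item We prove that this attack can replace the perfect adversary. Training against it
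gives a distribution-independent bound on the true robust error, and in the realizable
case the whole procedure runs in polynomial time (Theorem~\ref{thm:train}). To our
knowledge, this is the first polynomial-time, distribution-independent $\ell_0$-robust
learner for polynomial classifiers of any degree above one that allows $k$ to grow
with $d$.
\item For degree two we give a second learner, based on one convex program, that loses
only a factor of $6$ in the budget (Theorem~\ref{thm:pair}).
\end{itemize}

\section{Problem Formulation}
\label{sec:formulation}

An example is a pair $(\vx,y)\in\Omega^d\times\{\pm1\}$ drawn from an unknown
distribution $\mD$. Here $\Omega$ is an alphabet of size $m\ge2$, such as bits, pixel
values, or tokens. Let $\|\vx-\vz\|_0$ be the number of coordinates in which $\vx$ and
$\vz$ differ, and let $\mB_0(\vx,k):=\{\vz\in\Omega^d:\|\vx-\vz\|_0\le k\}$. As in
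\cite{dhp24}, the robust loss and the robust error of a classifier $\mC$ are
\[
\tell_k(\mC;\vx,y):=\max_{\vz\in\mB_0(\vx,k)}\one{\mC(\vz)\ne y},
\qquad
\mL_\mD(\mC,k):=\E_{(\vx,y)\sim\mD}\,\tell_k(\mC;\vx,y).
\]

A \emph{polynomial of degree $q$} is a function $p:\Omega^d\to\reals$ that is a sum of
terms, each depending on at most $q$ coordinates. It is specified by its coefficients
on the indicators $\one{\vx_T=\bm a}$, where $|T|\le q$ and $\bm a\in\Omega^T$. There
are $D\le(dm+1)^q$ such indicators. The associated classifier is $\sgn p$, with
$\sgn(0):=+1$. For a binary alphabet these are the usual polynomial threshold
functions. The class also contains the Bayes classifiers between positive Markov random
fields with interactions of order $q$, and all weighted ensembles of depth-$q$ decision
trees. A given tree ensemble on $\reals^d$ fits the model as well, even under unbounded
perturbations, since its thresholds cut each axis into finitely many pieces. Our
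benchmark is
\[
\mL^*_{\mD,q}(K):=\min_{p\text{ of degree }q}\mL_\mD(\sgn p,K).
\]

\vspace{2mm}
\noindent\textbf{Overview of Prior Results.}
The truncated inner product $\langle\bm w,\vx\rangle_k$ of two real vectors adds the
numbers $w_ix_i$ after dropping the $k$ largest and the $k$ smallest. If no $w_i$
vanishes, its minimum over the $\ell_0$ ball is the sum of the $d-2k$ smallest of these
numbers \cite[Lemma~2]{dhp24}. This formula drives the generalization bound of
\cite{dhp24}. One-sided truncated sums of the same kind appear in both of our
algorithms.

We also use a theorem of Maass and Tur\'an \cite{mt}. There is a deterministic algorithm
that, for any unknown halfspace over $\{0,1\}^D$, repeatedly proposes a halfspace and is
given an arbitrary point on which the proposal is wrong. It can be given at most
$\mathrm{poly}(D)$ such points, and its total running time is $\mathrm{poly}(D)$.
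Classifiers of degree $q$ are halfspaces in the $D$ indicators. We fix
$s=\mathrm{poly}(D)$ so that every proposal of this algorithm can be written with $s$
bits, and let $\mP$ be the set of degree-$q$ polynomials with an $s$-bit description.
Then $|\mP|\le2^s$, and every classifier of degree $q$ equals $\sgn p$ for some
$p\in\mP$.

\vspace{2mm}
\noindent\textbf{Adversarial Training with an Efficient Adversary.}
An online learner can be trained against any fixed attack, but this in itself protects
only against that attack \cite{mhs21}. The following property lets us conclude more.

\begin{definition}[stable attack]
\label{def:stable}
A randomized algorithm $\mA$ is a \emph{$\kappa$-stable attack with budget $K$} if, for
every $p$ and $\vx$, it returns a point $\mA(p,\vx)\in\mB_0(\vx,K)$, and the function
$\pi_p(\vx):=\pr\big(p(\mA(p,\vx))\ge0\big)$ satisfies
\[
|\pi_p(\vx)-\pi_p(\vz)|\le\frac{\|\vx-\vz\|_0}{\kappa}
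\qquad\text{for all }\vx,\vz\in\Omega^d .
\]
\end{definition}

Draw $r$ independent random seeds once, and let $\mA_1,\dots,\mA_r$ be the resulting
deterministic versions of $\mA$. We define a training loss and a majority-vote
classifier by
\begin{equation}
\label{eq:loss}
\hell(p;\vx,y):=\max_{l\in[r]}\one{\sgn p(\mA_l(p,\vx))\ne y},
\qquad
\mC_p(\vz):=\sgn\sum_{l=1}^r\sgn p(\mA_l(p,\vz)).
\end{equation}
Given i.i.d.\ examples $(\vx_i,y_i)$, $i\in[n]$, adversarial training returns a
minimizer $\widehat p_n$ of $\sum_i\hell(p;\vx_i,y_i)$ over $p\in\mP$. The test-time
adversary knows the seeds and has unlimited computing power.

\vspace{2mm}
\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. The vector $\vx^{i\to a}$ is $\vx$ with
its $i$th coordinate set to $a$. Logarithms are natural unless a base is shown. The
degree $q$ is a constant. Polynomial time means polynomial in $d$, $m$, $\log(1/\delta)$,
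and the length of the input, with an exponent that does not depend on $k$. We count a
draw from an explicitly listed rational distribution as one step;
Appendix~\ref{app:train} accounts for the use of finitely many random bits.

\section{Main Results}
\label{sec:main}

Our main result is that efficient stable attacks exist, with a budget that is almost
independent of the dimension. This section states it together with the learning
guarantees, and then explains the ideas. The formal steps are in
Section~\ref{sec:formal}.

\begin{thm}
\label{thm:attack}
For every $q\ge2$ there is a constant $C_q$ such that, for every integer $\kappa\ge1$,
polynomials of degree $q$ on $\Omega^d$ admit a polynomial-time $\kappa$-stable attack
with budget
\[
K_q(\kappa):=\big(C_q\,\kappa\log(dm)\big)^{2^{q-1}} .
\]
\end{thm}

\begin{thm}
\label{thm:train}
Let $q\ge2$, $k\ge1$, $\delta\in(0,1)$, and $K=K_q(4k)$. In \eqref{eq:loss}, use the attack
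of Theorem~\ref{thm:attack} with $\kappa=4k$ and
$r=\lceil41(s+d\log m+\log\frac4\delta)\rceil$, so that $\hell$ and $\mC_p$ are computable
in polynomial time. For any distribution $\mD$, each of the following holds with
probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For all $p\in\mP$ and all $(\vx,y)$,
\[
\tell_k(\mC_p;\vx,y)\ \le\ \hell(p;\vx,y)\ \le\ \tell_K(\sgn p;\vx,y).
\]
\item[(b)] The trained classifier satisfies
\[
\mL_\mD(\mC_{\widehat p_n},k)\le\mL^*_{\mD,q}(K)+\sqrt{\frac{2\,(s+\log\frac4\delta)}{n}} .
\]
\item[(c)] If $\mL^*_{\mD,q}(K)=0$, then a minimizer $\widehat p_n$ can be found in polynomial
time, and $\mL_\mD(\mC_{\widehat p_n},k)\le(s+\log\frac2\delta)/n$.
\end{enumerate}
\end{thm}

Part (a) applies however $p$ was obtained. If $r$ runs of one efficient attack fail to
fool $\sgn p$ at $\vx$, then no attack of budget $k$ fools $\mC_p$ there. Part (b) is
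the counterpart of \cite[Theorem~1]{dhp24}, and part (c) makes it algorithmic. Since
$K$ depends only polylogarithmically on $d$, the budget $k$ can be a small power of $d$.

For degree two, a different method needs much less slack.

\begin{thm}
\label{thm:pair}
Let $D_2:=(dm)^2$ and $n\ge2D_2$. There is a polynomial-time learner whose output $\mC$
can be evaluated in polynomial time and has the following property. For any $\mD$ with
$\mL^*_{\mD,2}(6k)=0$, with probability at least $1-\delta$,
\[
\mL_\mD(\mC,k)\le\frac2n\Big(D_2\log\frac{en}{D_2}+\log\frac1\delta\Big).
\]
\end{thm}

There are two difficulties in proving these theorems.
\begin{enumerate}
\item The polynomial $p$ may have adversarial examples that no efficient algorithm finds.
We therefore cannot certify $\sgn p$ itself. We have to change the classifier at those
points without knowing where they are.
\item The natural way to do this is to overwrite the most influential coordinates of the
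test input. For a nonlinear $p$, however, influence depends on the input. The adversary
can use its $k$ coordinates to steer which other coordinates get overwritten.
\end{enumerate}

\subsection{A Stable Attack in Every Degree}
\label{sec:idea-attack}

We overwrite a small set of coordinates until the magnitude of $p$ is much larger than
any interaction among the coordinates that remain. Interactions of order $j$ are
measured by mixed differences of $p$ in $j$ coordinates. We handle them from $j=q$ down
to $j=2$.

Differences of order $q$ do not depend on the input, so the adversary cannot influence
them. We select $L_q$ disjoint sets of $q$ coordinates on which they are nearly as large
as possible. Either the remaining differences are small, or all the selected ones are
large. In the second case we can make the selected ones add up, which makes $|p|$ large.
In both cases, the remaining differences of order $q$ are $O(1/L_q)$ times the value of
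$|p|$ that we can reach.

A change in one coordinate moves a difference of order $j$ by a difference of order
$j+1$. Once order $j+1$ is under control, the differences of order $j$ that are large
enough to matter are therefore nearly the same at neighboring inputs. We select among
them at random, with probabilities that vary slowly with their size. The selection
then has nearly the same law at neighboring inputs. This overcomes the second
difficulty, provided $L_{j+1}$ is of order $L_j^2$. That recursion is the source of the
exponent $2^{q-1}$.

\begin{prop}[Proposition~\ref{prop:dominate} and Lemma~\ref{lem:transcript} informal]
The selected sets have almost the same law at neighboring inputs. With high probability,
the second-order differences that remain are $O(1/L_2)$ times the largest value of $|p|$
offered by a constant number of ways of filling in these sets.
\end{prop}

At this point $p$ is almost additive in the remaining coordinates. We can approximately
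maximize $p$ or $-p$ over a small ball by sorting, and the resulting value is stable for
the same reason that a truncated sum is. The attack chooses between the two signs at
random, according to these values.

Several ingredients have precedents. Obtaining robustness from a stable output
distribution is due to Lecuyer et al.\ \cite{lecuyer}, and input-dependent masks are
analyzed by composition in \cite{lyu}. Our selection rule is the exponential mechanism
\cite{mcsherry}, and we add up its costs in relative entropy as in \cite{drv}. Fixing
influential variables and exploiting many disjoint monomials are familiar from the study
of polynomial threshold functions \cite{dstw,rv}. Making an arbitrary function stable is
the aim of Lipschitz filters and privacy wrappers \cite{jr,lrss}; in the black-box
setting of \cite{lrss}, the number of queries is exponential in the inverse privacy
parameter. What is new here is the order-by-order selection, which gives stability in
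polynomial time while changing few coordinates.

\subsection{A Constant Factor in Degree Two}
\label{sec:idea-pair}

Truncation can be read as a game in which one player deletes the $k$ smallest terms and
the other deletes the $k$ largest. We let each player propose a clean version of the test
input, and we score the two proposals by a bilinear form $\Psi$. The prediction is the
sign of the value of this game. When one proposal is fixed, the score is additive in the
other, so a best response is found by sorting. This makes both training and prediction
convex problems. The substance of Theorem~\ref{thm:pair} is that this tractable class is
expressive enough.

\begin{prop}[Proposition~\ref{prop:game} informal]
If a quadratic classifier is robust at budget $6k$ on a set of examples, then some
bilinear game certifies all of them at budget $k$.
\end{prop}

The proof is by duality. If no such game exists, we construct random attacks on the two
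classes that have identical pairwise marginals. No quadratic can separate these.

\section{Formal Analysis}
\label{sec:formal}

We now define the attack and state the steps of its analysis.
Theorems~\ref{thm:attack}, \ref{thm:train}, and~\ref{thm:pair} are deduced in
Appendices~\ref{app:attack}, \ref{app:train}, and~\ref{app:pair}.

\subsection{Blocks and Mixed Differences}
\label{sec:blocks}

\noindent\textbf{Parameters.}
Let $\mT$ be the set of vectors $\vt=(t_2,\dots,t_q)$ with entries in
$\{0,\frac1q,\dots,1\}$. By Lagrange interpolation there is a constant $c_0=c_0(q)\ge1$ such
that every univariate polynomial $\varphi$ of degree at most $q$ satisfies
\begin{equation}
\label{eq:lagrange}
|\varphi'(0)|\le c_0\max_{0\le l\le q}|\varphi(l/q)| .
\end{equation}
Set $c:=\lceil2^{q+3}c_0|\mT|\rceil$ and
$\lambda:=\lceil\log_2(4|\mT|d^2(dm^2)^q)\rceil$. Define
\[
L_1:=80|\mT|\kappa,\qquad L_2:=2c\lambda^2L_1^2,\qquad
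R_j:=8qL_j,\qquad L_{j+1}:=4R_jL_j\qquad(j\ge2).
\]
Since $32qL_{j+1}=(32qL_j)^2$, we have $4qL_q\le(32qL_2)^{2^{q-2}}\le K_q(\kappa)$ for a
suitable $C_q$. If $4qL_q\ge d$, returning one fixed point of $\Omega^d$ already proves
Theorem~\ref{thm:attack}. We therefore assume $4qL_q<d$. Note also that
\begin{equation}
\label{eq:count}
\sum_{l=2}^jl\,L_l\le2qL_j=R_j/4\qquad(2\le j\le q).
\end{equation}

\noindent\textbf{Blocks.}
A \emph{$j$-block} is a triple $\beta=(T,\bm a,\bm b)$ with $T\subset[d]$, $|T|=j$, and
$\bm a,\bm b\in\Omega^T$. Blocks are disjoint if their sets $T$ are. For
$\bm\xi\in\{\pm1\}^T$, let $\vx^{\beta,\bm\xi}$ be $\vx$ with each coordinate $i\in T$ set to
$a_i$ if $\xi_i=1$ and to $b_i$ otherwise. With $\chi(\bm\xi):=\prod_{i\in T}\xi_i$, the mixed
difference is
\[
\Delta_\beta p(\vx):=\sum_{\bm\xi\in\{\pm1\}^T}\chi(\bm\xi)\,p(\vx^{\beta,\bm\xi}).
\]
It does not depend on $\vx_T$, and it vanishes if $j>q$. Exchanging $a_i$ and $b_i$ for one
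$i\in T$ reverses its sign. To \emph{fill $\beta$ with bias $t\in[0,1]$} is to replace $\vx$ by
$\vx^{\beta,\bm\xi}$, where $\bm\xi$ has probability $2^{-j}(1+t\chi(\bm\xi))$. The expectation
of $p$ after filling is an affine function of $t$, with slope $2^{-j}\Delta_\beta p(\vx)$.

\vspace{2mm}
\noindent\textbf{Transcripts.}
For $2\le j\le q$, a \emph{labeled $j$-block} is a pair $(\beta,\vu)$, where $\beta$ is a
$j$-block and $\vu\in\mT$ has $u_l=0$ for all $l\le j$. A \emph{transcript} $\tau$ is a list of
disjoint labeled blocks. A coordinate or block is \emph{free} if it meets no block of
$\tau$.

Given $\vx$, $\tau$, and $\vt\in[0,1]^{q-1}$, form a random point by starting from $\vx$ and
filling the blocks of $\tau$ independently. A labeled $j$-block $(\beta,\vu)$ is filled with
bias $t_j$ if $t_l=u_l$ for all $l>j$, and with bias $0$ otherwise. We write
$f[\vx,\tau,\vt]$ for the expectation of a function $f$ at this random point. For
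$2\le j\le q$, define
\begin{align*}
N_j(\vx,\tau)&:=\max\big\{|\Delta_\beta p[\vx,\tau,\vt]|:\ \vt\in\mT,\ \beta\text{ a free $j$-block}\big\},\\
H_j(\vx,\tau)&:=\max\big\{N_j(\vx,\tau),\ R_jH_{j+1}(\vx,\tau)\big\},\qquad H_{q+1}:=0 .
\end{align*}
All transcripts that we use cover at most $2qL_q<d/2$ coordinates, so free blocks always
exist. The next lemma, proved in Appendix~\ref{app:slow}, says that these quantities vary
slowly.

\begin{lem}
\label{lem:slow}
Let $\tau$ be a transcript and $\vt\in\mT$.
\begin{enumerate}
\item[(a)] If $\|\vx-\vz\|_0=1$ and $\beta$ is a free $j$-block with $1\le j\le q$, then
\[
|\Delta_\beta p[\vx,\tau,\vt]-\Delta_\beta p[\vz,\tau,\vt]|\le H_{j+1}(\vx,\tau).
\]
\item[(b)] If $\|\vx-\vz\|_0=1$ and $2\le j\le q$, then $H_j(\vz,\tau)\le(1+1/R_j)H_j(\vx,\tau)$.
\item[(c)] Let $2\le j\le q$, and let $\tau'$ extend $\tau$ by blocks that cover at most $R_j/4$
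coordinates. Then $H_{j+1}(\vx,\tau')\le2H_{j+1}(\vx,\tau)$, and every $j$-block $\beta$ that is
free for $\tau$ satisfies
\[
|\Delta_\beta p[\vx,\tau',\vt]-\Delta_\beta p[\vx,\tau,\vt]|\le\tfrac12R_jH_{j+1}(\vx,\tau).
\]
\end{enumerate}
\end{lem}

\subsection{The Attack and Its Stability}
\label{sec:attack}

On input $(p,\vx)$, the attack starts from the empty transcript $\tau_{q+1}$ and performs
three steps.

\begin{enumerate}
\item \textbf{Selection.} For $j=q,q-1,\dots,2$, do the following. Give each free labeled
$j$-block the weight
\begin{equation}
\label{eq:weight}
w(\beta,\vu):=\max\big\{\Delta_\beta p[\vx,\tau_{j+1},\vu],\ R_jH_{j+1}(\vx,\tau_{j+1})\big\}\ \ge0 .
\end{equation}
Draw $L_j$ labeled blocks one after another. Each is drawn from those that are disjoint
from all earlier draws, with probability proportional to $w^\lambda$ (uniformly if all these
weights vanish). Append them to $\tau_{j+1}$ to obtain $\tau_j$.

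\item \textbf{Sorting.} For $\sigma\in\{\pm1\}$ and $\vt\in\mT$, let
$f_{\sigma,\vt}(\vz):=\sigma\,p[\vz,\tau_2,\vt]$. The \emph{gain} of coordinate $i$ is
$\max_{a\in\Omega}f_{\sigma,\vt}(\vx^{i\to a})-f_{\sigma,\vt}(\vx)\ge0$. Put
\[
U_{\sigma,\vt}(\vx):=f_{\sigma,\vt}(\vx)+(\text{the sum of the $L_1$ largest gains}),
\qquad U^*(\vx):=\max_{\sigma,\vt}U_{\sigma,\vt}(\vx).
\]
Draw $(\sigma,\vt)$ with probability proportional to $(U_{\sigma,\vt}(\vx)-U^*(\vx)/2)_+$. If
$U^*(\vx)=0$, take $(\sigma,\vt)=(+1,\bm0)$.

\item \textbf{Output.} Let $\vx^+$ be $\vx$ after the $L_1$ changes that realize these largest
gains. Starting from $\vx^+$, fix the blocks of $\tau_2$ one at a time, never decreasing the
conditional expectation of $\sigma p$. Return the resulting point $\vX$. It satisfies
$\sigma p(\vX)\ge f_{\sigma,\vt}(\vx^+)$.
\end{enumerate}

Call $\tau_2$ \emph{good for $\vx$} if each of its draws has at least half of the largest
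weight available at that draw, with weights computed from $\vx$. The following two results
describe the selection step. They are proved in Appendices~\ref{app:transcript}
and~\ref{app:dominate}.

\begin{lem}
\label{lem:transcript}
On input $\vx$, the transcript $\tau_2$ is good for $\vx$ with probability at least
$1-1/(4\kappa)$. If $\|\vx-\vz\|_0=1$, the laws of $\tau_2$ on inputs $\vx$ and $\vz$ are at total
variation distance at most $1/(4\kappa)$.
\end{lem}

\begin{prop}
\label{prop:dominate}
Suppose that $\tau_2$ is good for $\vx$, and let $M:=\max_{\vt\in\mT}|p[\vx,\tau_2,\vt]|$. Then
\[
H_j(\vx,\tau_j)\le\frac{cM}{L_j}\qquad(2\le j\le q).
\]
In particular, $H_2(\vx,\tau_2)\le M/(2L_1^2)$.
\end{prop}

The last two steps are covered by the next lemma, proved in Appendix~\ref{app:sort}.

\begin{lem}
\label{lem:sort}
Fix a transcript $\tau_2$ that is good for $\vx$.
\begin{enumerate}
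\item[(a)] On input $\vx$, the returned point satisfies $\sgn p(\vX)=\sigma$.
\item[(b)] If $\|\vx-\vz\|_0=1$, the laws of $(\sigma,\vt)$ computed from $(\vx,\tau_2)$ and from
$(\vz,\tau_2)$ are at total variation distance at most $1/(4\kappa)$.
\end{enumerate}
\end{lem}

\subsection{Game Classifiers}
\label{sec:game}

Let $e_a\in\reals^\Omega$ be the indicator vector of the symbol $a$, and let
$\phi(\vx):=(e_{x_1},\dots,e_{x_d})\in\reals^{dm}$. For a $dm\times dm$ matrix $\Psi$, write
$\Psi(\vx,\vx'):=\phi(\vx)^\top\Psi\,\phi(\vx')$. Let $P(\vz)$ be the convex hull of
$\phi(\mB_0(\vz,k))$, and define
\[
\mC_\Psi(\vz):=\sgn\Big(\max_{\bm v\in P(\vz)}\ \min_{\bm v'\in P(\vz)}\bm v^\top\Psi\,\bm v'\Big).
\]
We say that $\Psi$ \emph{certifies} $(\vx,+1)$ if $\Psi(\vx,\vx')\ge1$ for all
$\vx'\in\mB_0(\vx,2k)$. It certifies $(\vx,-1)$ if $\Psi(\vx',\vx)\le-1$ for all such $\vx'$.

If $\vz\in\mB_0(\vx,k)$, either player may play $\phi(\vx)$, and every vertex of $P(\vz)$ comes
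from $\mB_0(\vx,2k)$. Hence
\begin{equation}
\label{eq:cert}
\Psi\text{ certifies }(\vx,y)\quad\Longrightarrow\quad\tell_k(\mC_\Psi;\vx,y)=0 .
\end{equation}
To see the link with truncation, take $\Omega\subset\reals$ and
$\Psi(\vx,\vx')=\sum_iw_ix_i\one{x_i=x_i'}$. This form is positive for all
$\vx'\in\mB_0(\vx,2k)$ exactly when the $d-2k$ smallest numbers $w_ix_i$ have a positive sum.
That sum is the quantity in \cite[Lemma~2]{dhp24}.

\begin{prop}
\label{prop:game}
Let $\mathcal S$ be a set of examples. If a polynomial $p$ of degree two has
$\tell_{6k}(\sgn p;\vx,y)=0$ for all $(\vx,y)\in\mathcal S$, then some $\Psi$ certifies every
example in $\mathcal S$.
\end{prop}

The proof is in Appendix~\ref{app:game}.

\section{Conclusion}

We showed that polynomial classifiers of any fixed degree can be made provably robust to
sparse attacks by training against one efficient attack, although the inner maximization
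is NP-hard even with unlimited extra budget. The price is a comparison with classifiers
that tolerate a larger budget: $\widetilde O(k^{2^{q-1}})$ in general, and $6k$ for learning in
degree two. We do not claim that these budgets are optimal. Our certificate and
generalization bound hold for every distribution, whereas the polynomial running time of
training uses realizability.

\appendix

\section{Hardness of the Inner Maximization}
\label{app:hard}

The standard encoding of the clique problem shows that extra budget does not make the
adversary's task easier.

\begin{example}
Let $G$ be a graph on $[d]$ with edge set $E$ and clique number $\omega$. On $\{0,1\}^d$, define
\[
p(\vx):=k-1-\sum_ix_i+\sum_{i<j,\ \{i,j\}\notin E}x_ix_j .
\]
Deleting one endpoint of each non-edge from the support of $\vx$ leaves a clique, so
$p(\vx)\ge k-1-\omega$. If $\omega<k$, then $\sgn p=+1$ everywhere. If $\omega\ge k$, then $p=-1$ at
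the indicator of a $k$-clique, which lies in $\mB_0(\bm0,k)$. It is therefore NP-hard to
distinguish $\tell_k(\sgn p;\bm0,+1)=1$ from $\tell_d(\sgn p;\bm0,+1)=0$.
\end{example}

\section{Proof of Lemma~\ref{lem:slow}}
\label{app:slow}

\begin{proof}
(a) Let $\vx$ and $\vz$ differ at coordinate $i$. If $i$ belongs to $\beta$ or is not free, the
difference is zero. Otherwise, let $\beta'$ be the free $(j+1)$-block obtained by adding $i$ to
$\beta$, with $a_i=x_i$ and $b_i=z_i$. Then
\[
\Delta_\beta p[\vx,\tau,\vt]-\Delta_\beta p[\vz,\tau,\vt]=\Delta_{\beta'}p[\vx,\tau,\vt].
\]
The right side vanishes if $j=q$. If $j<q$, its absolute value is at most
$N_{j+1}(\vx,\tau)\le H_{j+1}(\vx,\tau)$.

(b) We use downward induction on $j$. By (a),
\[
N_j(\vz,\tau)\le N_j(\vx,\tau)+H_{j+1}(\vx,\tau)\le(1+1/R_j)H_j(\vx,\tau).
\]
The term $R_jH_{j+1}(\vz,\tau)$ obeys the same bound. For $j=q$ it is zero, and for $j<q$ this
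follows from the induction hypothesis and $R_{j+1}\ge R_j$.

(c) Let $\vz\in\mB_0(\vx,R_j/4)$. Iterating (b) and using $e^{1/4}<2$ gives
\begin{equation}
\label{eq:c1}
H_{j+1}(\vz,\tau)\le2H_{j+1}(\vx,\tau),
\end{equation}
which is trivial for $j=q$. Applying (a) and \eqref{eq:c1} along a shortest path from $\vx$ to
$\vz$, we obtain
\begin{equation}
\label{eq:c2}
|\Delta_\beta p[\vz,\tau,\vt]-\Delta_\beta p[\vx,\tau,\vt]|\le\frac{R_j}{4}\cdot2H_{j+1}(\vx,\tau).
\end{equation}
By filling the new blocks of $\tau'$ first, we see that for every function $f$ the number
$f[\vx,\tau',\vt]$ is an average of numbers $f[\vz,\tau,\vt]$ with $\vz\in\mB_0(\vx,R_j/4)$.
Averaging \eqref{eq:c2} proves the second claim. Moreover, a block that is free for $\tau'$ is
free for $\tau$, so $N_l(\vx,\tau')\le\max_{\vz}N_l(\vz,\tau)$ for every $l$. Since $H_{j+1}$ is a
maximum of fixed multiples of the $N_l$, the first claim follows from \eqref{eq:c1}.
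\end{proof}

\section{Proof of Lemma~\ref{lem:transcript}}
\label{app:transcript}

\begin{proof}
Each draw has at most $|\mT|(dm^2)^q$ candidates. A candidate with less than half of the
largest available weight is drawn with probability at most $2^{-\lambda}$. There are at most $d$
draws, and $\kappa\le d$. The transcript therefore fails to be good with probability at most
\[
d\,|\mT|(dm^2)^q\,2^{-\lambda}\le\frac1{4d}\le\frac1{4\kappa}.
\]

Now let $\|\vx-\vz\|_0=1$. Consider a draw of a $j$-block, given the same earlier draws in both
runs. Let $w$ and $w'$ be the weights \eqref{eq:weight} for $\vx$ and $\vz$. Every weight $w$ is at
least $R_jH_{j+1}(\vx,\tau_{j+1})$, so parts (a) and (b) of Lemma~\ref{lem:slow} give
$w'\le(1+1/R_j)w$. By symmetry, $w\le(1+1/R_j)w'$. In particular, the two weights vanish
together.

Let $Q$ and $Q'$ be the two laws of the draw. They coincide if all available weights vanish.
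Otherwise $Q'$ is proportional to $e^YQ$, where $Y:=\lambda\log(w'/w)$ satisfies
$|Y|\le\lambda/R_j$. By Hoeffding's lemma,
\[
\mathrm{KL}(Q\,\|\,Q')=\log\E_Qe^Y-\E_QY\le\frac{\lambda^2}{2R_j^2}.
\]
By the chain rule and $R_j\ge16L_j$, the relative entropy between the laws of the two
transcripts is at most
\[
\sum_{j=2}^q\frac{L_j\lambda^2}{2R_j^2}\le\sum_{j=2}^q\frac{\lambda^2}{512L_j}
\le\frac{\lambda^2}{256L_2}\le\frac1{256\kappa^2}.
\]
Pinsker's inequality completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:dominate}}
\label{app:dominate}

\begin{proof}
Write $h_j:=H_j(\vx,\tau_j)$, so that $h_{q+1}=0$. We show that
\begin{equation}
\label{eq:rec}
h_j\le\max\Big\{4R_jh_{j+1},\ \frac{cM}{L_j}\Big\}\qquad(2\le j\le q).
\end{equation}
Since $L_{j+1}=4R_jL_j$, the proposition then follows by downward induction.

Fix $j$. Let $w_*$ be the largest weight \eqref{eq:weight} among the labeled $j$-blocks that
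are still free for $\tau_j$. Then $w_*\ge R_jh_{j+1}$. The transcript $\tau_{j+1}$ contains only
blocks of size greater than $j$, so expectations under $\tau_{j+1}$ do not depend on
$t_2,\dots,t_j$. Also, the sign of $\Delta_\beta p$ can be reversed without changing the
coordinates of $\beta$. Hence
\[
|\Delta_\beta p[\vx,\tau_{j+1},\vt]|\le w_*
\]
for all $\vt\in\mT$ and all $j$-blocks $\beta$ that are free for $\tau_j$. By \eqref{eq:count},
Lemma~\ref{lem:slow}(c) applies to the extension of $\tau_{j+1}$ to $\tau_j$. It gives
\[
N_j(\vx,\tau_j)\le w_*+\tfrac12R_jh_{j+1}\le2w_*,\qquad
R_jH_{j+1}(\vx,\tau_j)\le2R_jh_{j+1}\le2w_* .
\]
Thus $h_j\le2w_*$. We distinguish two cases.

\underline{Case 1: $w_*\le2R_jh_{j+1}$.} Then $h_j\le4R_jh_{j+1}$, and \eqref{eq:rec} holds.

\underline{Case 2: $w_*>2R_jh_{j+1}$.} A labeled block of weight $w_*$ was available at each of
the $L_j$ draws. Since the transcript is good, every selected labeled $j$-block $(\beta,\vu)$ has
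weight $w\ge w_*/2>R_jh_{j+1}$. The maximum in \eqref{eq:weight} is therefore attained by the
first term, that is, $w=\Delta_\beta p[\vx,\tau_{j+1},\vu]$. By \eqref{eq:count},
Lemma~\ref{lem:slow}(c) also applies to the extension of $\tau_{j+1}$ to $\tau_2$. It yields
\begin{equation}
\label{eq:persist}
\Delta_\beta p[\vx,\tau_2,\vu]\ge w-\tfrac12R_jh_{j+1}\ge\frac w2\ge\frac{w_*}4\ge\frac{h_j}8 .
\end{equation}

Some label $\vu$ is shared by a set $\mathcal I$ of at least $L_j/|\mT|$ selected $j$-blocks. For
$t\in[0,1]$, let $\vu(t)$ be $\vu$ with $u_j=0$ replaced by $t$, and put
$\varphi(t):=p[\vx,\tau_2,\vu(t)]$. Under $\vu(t)$, the blocks in $\mathcal I$ have bias $t$. The other
$j$-blocks and all smaller blocks have bias $0$, and the biases of larger blocks do not depend
on $t$. Each term of $p$ meets at most $q$ blocks, so $\varphi$ is a polynomial of degree at most
$q$. By the product rule and \eqref{eq:persist},
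\[
\varphi'(0)=2^{-j}\sum_{\beta\in\mathcal I}\Delta_\beta p[\vx,\tau_2,\vu]\ \ge\ \frac{L_jh_j}{2^{q+3}|\mT|}.
\]
On the other hand, $\vu(l/q)\in\mT$ for $0\le l\le q$, so \eqref{eq:lagrange} gives
$\varphi'(0)\le c_0M$. Hence $h_j\le cM/L_j$, which proves \eqref{eq:rec}.
\end{proof}

\section{Proof of Lemma~\ref{lem:sort}}
\label{app:sort}

\begin{proof}
Write $L:=L_1$, $h:=H_2(\vx,\tau_2)$, and $U^*:=U^*(\vx)$. Gains are nonnegative and both signs
$\sigma$ occur, so $U^*\ge M$. Proposition~\ref{prop:dominate} then gives
\begin{equation}
\label{eq:small}
h\le\frac{U^*}{2L^2}.
\end{equation}
For $f=f_{\sigma,\vt}$, the increment $f(\vx^{i\to a})-f(\vx)$ is zero if $i$ is not free.
Otherwise it equals $\sigma\Delta_\beta p[\vx,\tau_2,\vt]$ for the $1$-block $\beta=(\{i\},a,x_i)$.
Thus Lemma~\ref{lem:slow}(a), with $j=1$, controls how increments change with $\vx$.

(a) Make the $L$ changes from $\vx$ to $\vx^+$ one at a time. Since $L\le R_2/4$,
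Lemma~\ref{lem:slow}(b) shows that $H_2(\cdot,\tau_2)\le2h$ along the way. The increment caused by
the $l$th change therefore differs from its gain at $\vx$ by at most $2(l-1)h$. Summing over
$l$ and using \eqref{eq:small},
\[
\sigma p(\vX)\ge f_{\sigma,\vt}(\vx^+)\ge U_{\sigma,\vt}(\vx)-L^2h\ge U_{\sigma,\vt}(\vx)-U^*/2 .
\]
If $U^*>0$, the right side is positive for every pair that can be drawn, so
$\sgn p(\vX)=\sigma$. If $U^*=0$, then $M=0$ and the right side is nonnegative. In that case
$\sigma=+1$ and $p(\vX)\ge0$, so the conclusion is the same.

(b) Let $\vx$ and $\vz$ differ at coordinate $i$. Fix $(\sigma,\vt)$ and drop it from the notation.
The number $F:=\max_af(\vx^{i\to a})$ is the same for $\vx$ and $\vz$. Let $S_l(\vx)$ be the sum of
the $l$ largest gains at $\vx$ among the coordinates other than $i$. According to whether
coordinate $i$ is used,
\[
U(\vx)=\max\{F+S_{L-1}(\vx),\ f(\vx)+S_L(\vx)\}.
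\]
As $f(\vx)\le F$, it follows that
\[
F+S_{L-1}(\vx)\le U(\vx)\le F+S_L(\vx),
\]
and the same inequalities hold at $\vz$. We have $S_L(\vx)\le U(\vx)-f(\vx)\le U^*+M\le2U^*$.
The $L$th largest gain is at most the average of the $L$ largest, so
$S_L(\vx)-S_{L-1}(\vx)\le2U^*/L$. By Lemma~\ref{lem:slow}(a), each gain other than that of $i$
changes by at most $h$ between $\vx$ and $\vz$. Hence $|S_l(\vx)-S_l(\vz)|\le Lh$ for $l\le L$.
Together with \eqref{eq:small}, these bounds give
\[
|U(\vx)-U(\vz)|\le\frac{2U^*}L+Lh\le\frac{3U^*}L .
\]
This holds for every $(\sigma,\vt)$, so also $|U^*(\vz)-U^*|\le3U^*/L$.

If $U^*=0$, both runs take $(+1,\bm0)$. Otherwise $U^*(\vz)>0$ as well. Let $\bm v$ and $\bm v'$ be
the vectors of unnormalized probabilities in the two runs. They have $2|\mT|$ entries, which
differ by at most $5U^*/L$ each, and $\|\bm v\|_1\ge U^*/2$. The total variation distance
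between their normalizations is at most
\[
\frac{\|\bm v-\bm v'\|_1}{\|\bm v\|_1}\le\frac{20|\mT|}{L}=\frac1{4\kappa}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:attack}}
\label{app:attack}

\begin{proof}
By \eqref{eq:count}, the attack changes at most $2qL_q+L_1\le4qL_q\le K_q(\kappa)$ coordinates.

It makes at most $d$ draws, each from a list of polynomial length. Every expectation that it
needs is a sum of expectations of terms in at most $q$ coordinates, whose joint law is
explicit. These expectations can be computed exactly. Since $\lambda=O(\log(dm))$, all weights
have polynomial bit length. The running time is therefore polynomial.

For stability, it suffices by the triangle inequality to take $\|\vx-\vz\|_0=1$. By
Lemma~\ref{lem:transcript}, the two runs can be coupled so that, except with probability
$3/(4\kappa)$, they produce the same transcript and it is good for both inputs. Given such a
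transcript, Lemma~\ref{lem:sort}(b) lets us couple the two choices of $\sigma$ so that they agree
except with probability $1/(4\kappa)$. By Lemma~\ref{lem:sort}(a), the signs of $p$ at the two
outputs then agree. Hence $|\pi_p(\vx)-\pi_p(\vz)|\le1/\kappa$.
\end{proof}

\section{Proof of Theorem~\ref{thm:train}}
\label{app:train}

\begin{proof}
(a) With polynomially many fair bits, the draws of $\mA$ can be simulated up to a total
variation error of $1/100$. The budget is respected for every value of the seed, which gives
the second inequality.

Let $\widehat\pi_p(\vz)$ be the fraction of $l\in[r]$ with $p(\mA_l(p,\vz))\ge0$. Since
$\frac19+\frac1{100}<\frac18$, Hoeffding's inequality and a union bound show that
\[
|\widehat\pi_p(\vz)-\pi_p(\vz)|<\tfrac18\qquad\text{for all }p\in\mP,\ \vz\in\Omega^d,
\]
except with probability $2^sm^d\cdot2e^{-2r/81}\le\delta/2$. On this event, stability with
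$\kappa=4k$ gives
\[
|\widehat\pi_p(\vz)-\widehat\pi_p(\vx)|<\tfrac18+\tfrac14+\tfrac18=\tfrac12
\qquad\text{for all }\vz\in\mB_0(\vx,k).
\]
If $\hell(p;\vx,y)=0$, all $r$ votes at $\vx$ equal $y$. A strict majority of the votes at every
such $\vz$ then equals $y$. This proves the first inequality.

(b) Condition on the seeds. By Hoeffding's inequality and a union bound over $\mP$, with
probability at least $1-\delta/2$ the empirical and expected values of $\hell(p;\cdot)$ differ by at
most $\eta:=\sqrt{(s+\log\frac4\delta)/(2n)}$ for all $p\in\mP$. Let $p^*\in\mP$ attain
$\mL^*_{\mD,q}(K)$. Using (a) in the first and last steps,
\[
\mL_\mD(\mC_{\widehat p_n},k)\le\E\,\hell(\widehat p_n;\vx,y)\le\E\,\hell(p^*;\vx,y)+2\eta
\le\mL^*_{\mD,q}(K)+2\eta .
\]

(c) Run the algorithm of Maass and Tur\'an. When it proposes $p$, compute $\mA_l(p,\vx_i)$ for all
$l\in[r]$ and $i\in[n]$. If $\sgn p$ differs from $y_i$ at one of these points, give the
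indicator vector of that point to the algorithm. This is a valid counterexample for the target
$\sgn p^*$, because the point lies in $\mB_0(\vx_i,K)$ and $\sgn p^*=y_i$ on that ball. After
polynomially many rounds no counterexample is found. The current proposal $\widehat p_n\in\mP$ then
has zero empirical loss.

Given the seeds, the probability that some $p\in\mP$ with $\E\,\hell(p;\vx,y)>\epsilon$ has zero
empirical loss is at most $2^se^{-\epsilon n}$. This is at most $\delta/2$ for
$\epsilon=(s+\log\frac2\delta)/n$. Part (a) completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:game}}
\label{app:game}

\begin{proof}
The certification conditions are finitely many linear inequalities in $\Psi$. Suppose that they
have no solution. By Farkas' lemma, a nonzero nonnegative combination of the matrices
$\phi(\vx)\phi(\vx')^\top$ from positive examples equals a nonnegative combination of the matrices
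$\phi(\vx')\phi(\vx)^\top$ from negative examples. The entries of each such matrix add up to $d^2$,
so the two combinations have the same total weight. After normalizing, we obtain random pairs
$\mathsf a=(\bm A,\bm A')$ and $\mathsf b=(\bm B,\bm B')$ with the following properties. We have
$(\bm A,+1)\in\mathcal S$ and $(\bm B',-1)\in\mathcal S$, the points of each pair are at distance at
most $2k$, and
\begin{equation}
\label{eq:cross}
(A_i,A'_j)\text{ and }(B_i,B'_j)\text{ have the same law for all }i,j\in[d].
\end{equation}
We will construct random points $\vZ^+$ and $\vZ^-$ within distance $6k$ of a positive and a
negative example, respectively, with the same marginals on every set of at most two
coordinates. Then $\E p(\vZ^+)=\E p(\vZ^-)$, which contradicts $p(\vZ^+)\ge0>p(\vZ^-)$.

\vspace{1mm}
\noindent\emph{Mixing a pair.} Fix $i\ne j$; the construction will not depend on this choice.
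Let $S_{\mathsf a}:=\{l:A_l\ne A'_l\}$, and define
\[
\mu^{\mathsf a}_l:=\frac{e_{A_l}+e_{A'_l}}2,\quad
\nu^{\mathsf a}_l:=\frac{e_{A_l}-e_{A'_l}}2,\quad
\Gamma_{\mathsf a}:=\E[\nu^{\mathsf a}_i\otimes\nu^{\mathsf a}_j],\quad
\rho_{\mathsf a}:=\pr(i,j\notin S_{\mathsf a}).
\]
Define the same quantities for $\mathsf b$. For $J\subset[d]$, a \emph{$J$-mix} of $\mathsf a$ takes each
coordinate from $\bm A$ or from $\bm A'$ according to a fair coin. The coordinates in $J$ share one
coin, and all others have their own independent coins. A $J$-mix $\vZ$ satisfies
\begin{equation}
\label{eq:mix}
\E[e_{Z_i}\mid\mathsf a,J]=\mu^{\mathsf a}_i,\qquad
\E[e_{Z_i}\otimes e_{Z_j}\mid\mathsf a,J]
=\mu^{\mathsf a}_i\otimes\mu^{\mathsf a}_j+\one{i,j\in J}\,\nu^{\mathsf a}_i\otimes\nu^{\mathsf a}_j .
\end{equation}

Start with an $\emptyset$-mix $\vZ^+$ of $\mathsf a$ and an $\emptyset$-mix $\vZ^-$ of $\mathsf b$. They lie within
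distance $2k$ of $\bm A$ and $\bm B'$. By \eqref{eq:cross}, their single-coordinate marginals agree.
Moreover,
\[
\mu^{\mathsf a}_i\otimes\mu^{\mathsf a}_j-\nu^{\mathsf a}_i\otimes\nu^{\mathsf a}_j
=\tfrac12\big(e_{A_i}\otimes e_{A'_j}+e_{A'_i}\otimes e_{A_j}\big),
\]
and by \eqref{eq:cross} the right side has the same expectation as its analogue for $\mathsf b$. The
\emph{mismatch} $\Theta:=\E[e_{Z^+_i}\otimes e_{Z^+_j}]-\E[e_{Z^-_i}\otimes e_{Z^-_j}]$ is therefore
$\Gamma_{\mathsf a}-\Gamma_{\mathsf b}$. We remove it in two rounds of overwriting.

\vspace{1mm}
\noindent\emph{Overwriting.} Take a fresh copy of $\mathsf a$ and random sets $J^+,J^-$ that are
independent of everything else. On the set $S_{\mathsf a}$ of this copy, overwrite $\vZ^\pm$ by a
$J^\pm$-mix of the copy. This changes at most $2k$ coordinates and keeps the single-coordinate
marginals equal. To find the new mismatch, condition on the copy. If neither $i$ nor $j$ is
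overwritten, the mismatch remains $\Theta$. If exactly one is overwritten, it is zero, because the
two coordinates are then independent and their marginals agree. If both are overwritten, it is
given by \eqref{eq:mix}. As $\nu^{\mathsf a}_i\otimes\nu^{\mathsf a}_j=0$ in the first two cases, the new
mismatch is
\[
\rho_{\mathsf a}\Theta+\big(\pr(i,j\in J^+)-\pr(i,j\in J^-)\big)\Gamma_{\mathsf a}.
\]
The same formula holds with $\mathsf b$ in place of $\mathsf a$.

First overwrite using $\mathsf a$. Take $J^+=\emptyset$, and let $J^-$ be the complement of an independent
copy of $S_{\mathsf a}$. The mismatch becomes
\[
\rho_{\mathsf a}(\Gamma_{\mathsf a}-\Gamma_{\mathsf b})-\rho_{\mathsf a}\Gamma_{\mathsf a}=-\rho_{\mathsf a}\Gamma_{\mathsf b}.
\]
Then overwrite using $\mathsf b$. Take $J^-=\emptyset$, and let $J^+$ be the complement of the union of
independent copies of $S_{\mathsf a}$ and $S_{\mathsf b}$. The mismatch becomes
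\[
-\rho_{\mathsf b}\rho_{\mathsf a}\Gamma_{\mathsf b}+\rho_{\mathsf a}\rho_{\mathsf b}\Gamma_{\mathsf b}=0 .
\]
This holds for all $i\ne j$. Each of $\vZ^\pm$ differs from its example in at most $2k+2k+2k$
coordinates, which gives the contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:pair}}
\label{app:pair}

\begin{proof}
The learner returns $\mC_{\widehat\Psi}$, where $\widehat\Psi$ is the unique matrix of least Frobenius
norm that certifies all training examples. It exists by Proposition~\ref{prop:game}.

\vspace{1mm}
\noindent\emph{Running time.} For a positive example, $\Psi(\vx,\cdot)$ is additive. Its minimum over
$\mB_0(\vx,2k)$ is $\Psi(\vx,\vx)$ minus the largest sum of at most $2k$ single-coordinate decreases.
Dualizing this sum, as in \cite{gr}, we see that $\Psi$ certifies $(\vx,+1)$ if and only if there are
$\theta_0,\theta_1,\dots,\theta_d\ge0$ with
\[
\theta_0+\theta_i\ge\Psi(\vx,\vx)-\Psi(\vx,\vx^{i\to a})\ \ \text{for all }i,a,
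\qquad
\Psi(\vx,\vx)-2k\theta_0-\sum_{i=1}^d\theta_i\ge1 .
\]
Negative examples are symmetric. Training is thus a convex quadratic program of polynomial
size with rational data, and such programs are solvable exactly in polynomial time \cite{ktk}.

The polytope $P(\vz)$ consists of all tuples $(v_1,\dots,v_d)$ of probability vectors on $\Omega$ with
$\sum_iv_i(z_i)\ge d-k$. Indeed, this system is totally unimodular, and its integer points are
exactly $\phi(\mB_0(\vz,k))$. After dualizing the inner minimum, the value of the game is a linear
program of polynomial size.

\vspace{1mm}
\noindent\emph{Generalization.} We use sample compression \cite{lw}. By the optimality conditions,
$\widehat\Psi$ is a nonnegative combination of the normals of active certification inequalities. By
Carath\'eodory's theorem for cones, $D_2$ of them suffice. Hence $\widehat\Psi$ is also the least-norm
matrix $\Psi_I$ that certifies some subsample $I\subset[n]$ with $|I|\le D_2$.

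Fix such a set $I$. The probability that $\Psi_I$ leaves a set of $\mD$-measure greater than
$\epsilon$ uncertified, and yet certifies the other $n-|I|\ge n/2$ examples, is at most
$e^{-\epsilon n/2}$. There are at most $(en/D_2)^{D_2}$ sets $I$. Taking
$\epsilon=\frac2n\big(D_2\log\frac{en}{D_2}+\log\frac1\delta\big)$ and applying a union bound and
\eqref{eq:cert} completes the proof.
\end{proof}

\end{document}
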